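# When Saturation Defeats Learning: A Sharp Worst-Case Convergence Criterion for Perceptrons with Soft-Bounded Synapses

Claude

*Autonomous unpublished manuscript*

**A neuron with multiplicatively saturating synapses, global inhibition, and a stop-learning condition is known to learn linearly separable patterns when its threshold and learning rate are small. We replace this sufficient condition by a sharp one, expressed by a single overlap $\kappa$ between the convex hulls of the two classes. If $\kappa<1$, slow learning stops for every initial state and every sequence of patterns from these hulls. If $\kappa>1$, at most two patterns from the hulls can keep slow learning going forever from suitable initial states. For classes with margin $\epsilon$, activities at most $R$, and inhibition at distance $\bar g>0$ from the synaptic bounds, suitable parameters lower the known bound of $48R^4/(\bar g\epsilon)^4$ updates to $2R^4/(\bar g^2\epsilon^4)$. In the worst case, no threshold and no common constant learning rate improves this by more than a constant factor. If all activities exceed a fixed positive baseline, the dependence on the margin falls to $\epsilon^{-2}\log(1/\epsilon)$. For finite classes and sufficiently many slow, stochastic binary synapses, the same value $\kappa=1$ separates almost sure convergence from exponentially long worst-case runs.**

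## 1 Introduction

A synapse with a limited range overwrites old information when it stores new information (Parisi, 1986; Amit & Fusi, 1994). Senn and Fusi (2005a) showed that this need not prevent classification, provided that synapses change only after an inadequate response. Their theorem extends perceptron convergence (Rosenblatt, 1962; Novikoff, 1962) to excitatory synapses with multiplicative saturation. It requires some global inhibition, a small threshold, and a small learning rate, and it bounds the number of updates by the inverse fourth power of the separation margin. The rule was also studied for binary synapses (Senn & Fusi, 2005b) and for spiking networks (Brader, Senn, & Fusi, 2007).

That theorem treats saturation as a small perturbation of the classical perceptron. It gives no information when saturation is strong, and it leaves open whether its conditions and its learning time are the true ones. To our knowledge it has remained the best guarantee for this rule.

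Here we analyze the same rule without treating saturation as small. We obtain a criterion that applies to any threshold and any inhibitory weight. Except on its boundary, it is necessary and sufficient for slow learning to converge from all initial states and for all presentation orders, when mixtures of patterns from one class may be presented. The method also strengthens the theorem of Senn and Fusi under its own hypotheses. It gives the largest admissible scaling of the threshold exactly, and the largest admissible learning rate and the worst-case learning time up to constant factors. Section 3 describes the results, and the appendix contains the theorems and proofs.

## 2 The Model

**2.1 Neuron Model.** We use the model of Senn and Fusi (2005a). Operations on vectors are componentwise, and $\langle u\rangle=\frac1N\sum_j u_j$. A pattern $\xi\in[0,R]^N$ generates the current $h=\langle(G-g)\xi\rangle$, where $G\in[0,1]^N$ holds the excitatory weights and $g\in[0,1]$ is the fixed inhibitory weight. The neuron responds if $h$ exceeds the threshold $\theta_\circ\in\mathbf R$. We put $\bar g=\min\{g,1-g\}$.

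**2.2 Training Protocol.** A task consists of two nonempty classes $C^+$ and $C^-$, with desired outputs $y=1$ and $y=0$. Each pattern carries its label $y$ and its sign $\sigma=2y-1$. We write $K^\pm$ for the closed convex hull of $C^\pm$, whose elements inherit the label of the class.

A finite task is *symmetric* if some group of permutations of the inputs preserves each class and acts transitively on it. For example, every task with one pattern per class is symmetric.

**2.3 Synaptic Dynamics.** Given a learning margin $\delta_\circ\ge0$ and rates $0<q^\pm\le1/R$, a pattern from $K^\pm$ triggers the update

$$G\leftarrow G+q^\pm\xi\,(y-G)\qquad\text{if }\ \sigma(h-\theta_\circ)\le\delta_\circ. \tag{2.1}$$

Otherwise nothing changes. We set $q=\max\{q^+,q^-\}$. A weight vector *solves* the task if no pattern of $C^\pm$ triggers an update. When there are finitely many updates and every pattern keeps recurring, the final weights solve the task.

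Define the *shortfall* $E$ and the *tolerance* $D$ of a pattern by

$$E(G,\xi)=\langle\xi\,|y-G|\rangle,\qquad D(\xi)=|y-g|\langle\xi\rangle-\sigma\theta_\circ-\delta_\circ .$$

The shortfall measures how far the current is from the best value that the synaptic bounds allow. Since $\sigma(G-g)=|y-g|-|y-G|$, the update condition is equivalent to

$$E(G,\xi)\ge D(\xi). \tag{2.2}$$

Both sides are affine in $\xi$ within a class. Adding mixtures to a finite task therefore does not change its solutions.

## 3 Results

**3.1 A Single Overlap Decides Whether Slow Learning Must Stop.** For nonnegative vectors $a,b$, let

$$H(a,b)=\Big\langle\frac{ab}{a+b}\Big\rangle,\qquad\text{with }0/0=0.$$

This function is continuous, concave, nondecreasing in both arguments, and homogeneous of degree one. Let $m$ be the smallest tolerance on $K^+$ and $K^-$. If $m>0$, define the *overlap*

$$\kappa=\max_{\xi^+\in K^+,\ \xi^-\in K^-}H\!\left(\frac{\xi^+}{D(\xi^+)},\frac{\xi^-}{D(\xi^-)}\right). \tag{3.1}$$

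If $m\le0$, put $\kappa=\infty$. Because $D$ is affine, the two arguments range over the closed convex hulls of the normalized patterns $\xi/D(\xi)$. For a finite task, computing $\kappa$ thus means maximizing a concave function over a polytope.

Our main result, theorem 1, states that learning stops for all initial states and all sequences from $K^\pm$ if

$$\kappa<1-qR/2. \tag{3.2}$$

The term $qR/2$ cannot be reduced. Conversely, if $\kappa>1$ and learning is slow, there is a run on at most two patterns from $K^\pm$ that never stops. For symmetric tasks, such a run exists on the original patterns. The overlap does not involve $q^+/q^-$, so changing the balance between potentiation and depression does not move the critical point.

**3.2 Sketch of the Proof.** Let $a$ and $b$ be the sums of the patterns that triggered potentiation and depression, weighted by the learning rates. Under slow, well-mixed stimulation, the weights would settle at $a/(a+b)$ (Brunel, Carusi, & Fusi, 1998). The accumulated shortfall of either class would then be $H(a,b)$.

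An actual run need not be well mixed or close to any equilibrium. We show that, nevertheless, no ordering of the updates can raise the accumulated shortfall of either class above $H(a,b)/(1-qR/2)+2$. To see this, we regard each synapse as predicting $y$ by gradient descent on a squared error, and adapt the potential argument of Cesa-Bianchi, Long, and Warmuth (1996). Shifting the center of the potential converts it into a bound on the absolute error of one chosen class. By equation 2.2, every update contributes at least its tolerance to this shortfall. Under condition 3.2, the upper and lower estimates are compatible for only finitely many updates.

If $\kappa>1$, the pair attaining the maximum in equation 3.1 has an equilibrium at which both patterns still trigger updates. Presenting them in the right proportion holds the weights there.

**3.3 Linearly Separable Patterns Are Learned Under Weaker Conditions.** Suppose that $0<g<1$ and that, for some $S\in\mathbf R^N$, $\theta\in\mathbf R$, $\delta\ge0$, and $\epsilon>0$,

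$$\langle S^2\rangle=1,\qquad \sigma(\langle S\xi\rangle-\theta)\ge\delta+\epsilon\quad\text{for all }\xi\in C^\pm. \tag{3.3}$$

As in Senn and Fusi (2005a), take $\theta_\circ=\varrho\theta$, $\delta_\circ=\varrho\delta$, and $q^+=q^-=q$. Theorem 2 compares with their theorem as follows. The last two rows refer to the parameters that give the stated learning time.

| | Senn and Fusi (2005a) | Theorem 2 |
|---|---|---|
| Admissible scaling | $\varrho\le\bar g\epsilon/(2R)$ | $\varrho<4\bar g\epsilon/R$ |
| Learning rate | $\bar g^2\epsilon^2/(4R^3)$ | $\bar g\epsilon^2/R^3$ |
| Updates from any initial state | $48R^4/(\bar g^4\epsilon^4)$ | $2R^4/(\bar g^2\epsilon^4)$ |

The number of updates improves by the factor $24/\bar g^2\ge96$.

**3.4 The Fourth Power Is Unavoidable Without Baseline Activity.** Theorem 3 gives tasks with eight patterns and arbitrarily small margin on which all three entries are optimal. At $\varrho=4\bar g\epsilon/R$, no solution exists. A learning rate above a constant multiple of $\bar g\epsilon^2/R^3$ permits endless overshooting. Any smaller rate needs at least of order $R^4/(\bar g^2\epsilon^4)$ updates to correct badly initialized synapses that receive weak input.

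Senn and Fusi observed that learning can be faster if the weights start near their balanced value. A baseline of activity makes such a start unnecessary. If all inputs are at least $r>0$, theorem 2 bounds the number of updates from any initial state by

$$\frac{R^2}{\bar g\epsilon^2}\left(9+\frac{2R}{r}\ln\frac{R}{2\bar g\epsilon}\right). \tag{3.4}$$

For fixed $r/R$ and $\bar g$, this is the classical perceptron rate up to a logarithm.

**3.5 Solvable Tasks Need Not Be Learnable.** Suppose that $m>0$ and that some $G\in[0,1]^N$ satisfies $E(G,\xi)\le\lambda D(\xi)$ for all patterns. Since

$$\frac{xz}{x+z}\le\min\{x,z\}\le x(1-G)+zG\qquad(x,z\ge0),$$

we get $\kappa\le2\lambda$. A solution with $\lambda<1/2$ therefore guarantees that slow learning converges, whatever the threshold and the inhibition. This is the inequality by which Cover and Hart (1967) compare the nearest-neighbor risk with the Bayes risk.

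The mere existence of a solution is not enough. Take $p$ binary patterns, half in each class, on $N=2^p$ inputs such that each possible column of $p$ activities occurs once. This symmetric task idealizes uncorrelated random patterns. Let $R=1$, $g=1/2$, and $\theta_\circ=0$, so that $D=1/4-\delta_\circ$.

For a symmetric task, the class means attain the maximum in equation 3.1 (see section A.1). Let a randomly chosen input be active in $A$ patterns of $C^+$ and $B$ patterns of $C^-$. Given $A+B=k$, the mean of $AB$ is $pk(k-1)/(4(p-1))$. Averaging over $k$ gives, for $D>0$,

$$\kappa D=\frac{p/2-1+2^{-p}}{2(p-1)}.$$

The critical learning margin is thus exactly $(1-2^{1-p})/(4(p-1))$. In contrast, the weights $G=(1+\operatorname{sign}(A-B))/2$ achieve the margin $\langle|A-B|\rangle/(2p)$, which is of order $p^{-1/2}$. Between these two margins, solutions exist but slow learning can miss them forever.

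**3.6 Binary Synapses Have the Same Critical Overlap.** In the stochastic model, the weights are $J_j\in\{0,1\}$. An update sets $J_j$ to $y$ with probability $q\xi_j$, independently across synapses. For linearly separable classes, Senn and Fusi (2005b; summarized in 2005a, section 3.8) bound the probability of not converging within a given number of updates by a term of order $1/N$.

Theorem 4 covers every finite task satisfying condition 3.2, once $N$ exceeds an explicit bound. Learning then stops almost surely, and the probability of a long run is exponentially small in both its length and $N$. If instead $\kappa>1$ and learning is slow, two mixtures can sustain updates from a suitable random initial state for a time exponential in $N$, at fixed $\kappa$ and $m/R$.

## 4 Discussion

**4.1 Saturation Differs from Uniform Weight Decay.** Panagiotakopoulos and Tsampouka (2012) prove convergence from zero weights for a margin perceptron that shrinks all weights by a common factor at each update. In rule 2.1, each synapse forgets at a rate set by its own input. This is why the criterion involves a componentwise harmonic mean, and why weak inputs can delay learning.

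Weight-dependent updates also occur in analog hardware. There they are known to add an implicit penalty to a smooth objective, whose effect can be removed with auxiliary variables (Wu, Xiao, Gokmen, & Chen, 2026). Legenstein and Maass (2005) give an exact criterion for convergence on average under spike-timing-dependent plasticity. These results concern other dynamics and do not determine when rule 2.1 terminates.

**4.2 What the Criterion Leaves Open.** We do not decide the boundary case $\kappa=1$. Our negative results use unfavorable initial states and presentation orders, and random presentation may do better. For a task without symmetry, the endless run in theorem 1 may use mixtures that are absent from the training set. The criterion is thus sharp among conditions that depend only on the convex hulls of the classes, as linear separability with a margin does. We do not claim that it is necessary for every finite list of patterns presented without mixtures.

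## Appendix

**A.1 Sharp Convergence Criterion for Bounded Synapses.** Throughout the appendix, $c=1-qR/2\in[1/2,1)$.

**Theorem 1.** *Consider rule 2.1 with any $g\in[0,1]$, $\theta_\circ\in\mathbf R$, $\delta_\circ\ge0$, and $0<q^\pm\le1/R$.*

*(a) If $\kappa<1-qR/2$, then for every $G^0\in[0,1]^N$ and every sequence from $K^\pm$, the number of updates is at most*

$$\frac{4}{\min\{q^+,q^-\}\;m\,(1-\kappa-qR/2)}.$$

*(b) Let $1<\kappa<\infty$, $\gamma=(\kappa-1)m/R$, and $q\le\gamma/(2R)$. There are $G^*\in[0,1]^N$ and an infinite sequence, formed from one pattern of $K^+$ and one of $K^-$, such that every presentation triggers an update whenever $\|G^0-G^*\|_\infty\le\gamma/2$. For a symmetric task with $p$ patterns and $q\le\gamma/(2pR)$, a sequence from $C^\pm$ has the same property. If $\kappa=\infty$, some pattern of $K^\pm$ triggers an update at every $G$.*

*(c) For each $\kappa\in[1/2,1)$, there are a two-pattern task and parameters $g,\theta_\circ,\delta_\circ$ with overlap $\kappa$ that admit an endless run whenever $q^+=q^-=q$ and $\kappa\ge1-qR/2$.*

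For $\kappa<1/2$, part (a) already covers all admissible learning rates.

**Proof.**

*A bound for one synapse.* Consider any scalar sequence $G^{t+1}=G^t+s_t(y_t-G^t)$ with $G^0\in[0,1]$, $y_t\in\{0,1\}$, and $0\le s_t\le qR$. Fix $\alpha\in[0,1]$ and $W\in\mathbf R$, and set

$$U=2W-\alpha,\qquad e_t=|y_t-G^t|,\qquad \omega_t=|y_t-\alpha|,\qquad v_t=\sigma_t(y_t-W).$$

Then $G^{t+1}-G^t=\sigma_ts_te_t$ and $\sigma_t(G^t-U)=2v_t-\omega_t-e_t$. Using $s_t/2\le1-c$, we obtain

$$\begin{aligned}\tfrac12(G^{t+1}-U)^2-\tfrac12(G^t-U)^2&=s_te_t(2v_t-\omega_t-e_t)+\tfrac12s_t^2e_t^2\\&\le s_t\left[-\omega_te_t+\frac{v_t^2}{c}-\frac{(ce_t-v_t)^2}{c}\right].\end{aligned}\tag{A.1}$$

Let $\tilde G^t$ follow the same recursion from $\tilde G^0=\alpha$, with errors $\tilde e_t$. Summing inequality A.1 for $\tilde G$ over $t<n$ gives

$$\sum_ts_t\omega_t\tilde e_t\le\frac1c\sum_ts_tv_t^2+2(W-\alpha)^2.$$

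The two trajectories differ by $G^t-\tilde G^t=(G^0-\alpha)P_t$, where $P_t=\prod_{l<t}(1-s_l)$. For either value of $y_t$,

$$\omega_t(e_t-\tilde e_t)=-(y_t-\alpha)(G^0-\alpha)P_t\le\alpha(1-\alpha)P_t.$$

Since $\sum_{t<n}s_tP_t=1-P_n\le1$, it follows that

$$\sum_ts_t\,|y_t-\alpha|\,e_t\le\frac1c\sum_ts_t(y_t-W)^2+2(W-\alpha)^2+\alpha(1-\alpha).\tag{A.2}$$

This holds for all $W$ simultaneously, so $W$ may be chosen after the sequence is known.

*Bounding the shortfall of each class.* Take any $n$ patterns $\xi^t$ from $K^\pm$, with corresponding rates $q_t\in\{q^+,q^-\}$. Apply their weight changes whether or not the update condition holds. Let $a$ and $b$ be the sums of $q_t\xi^t$ over the positive and the negative patterns. Let $F^\pm$ and $\Lambda^\pm$ be the sums of $q_tE(G^t,\xi^t)$ and $q_tD(\xi^t)$ over each class, and put $\Lambda=\max\{\Lambda^+,\Lambda^-\}$.

Apply inequality A.2 to synapse $j$ with $s_t=q_t\xi_j^t$ and $W=a_j/(a_j+b_j)\in[0,1]$. The sum on its right is

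$$a_j(1-W)^2+b_jW^2=\frac{a_jb_j}{a_j+b_j}.$$

On its left, $\alpha=0$ selects the positive patterns and $\alpha=1$ selects the negative ones. Averaging over $j$ gives $F^\pm\le H(a,b)/c+2$.

Because $D$ is affine, $a=\Lambda^+\xi^+/D(\xi^+)$, where $\xi^+\in K^+$ is the mean of the positive patterns in the sequence. If there are none, any $\xi^+\in K^+$ will do. The same holds for $b$. Monotonicity and homogeneity of $H$ now give $H(a,b)\le\kappa\Lambda$, and hence

$$F^\pm\le\kappa\Lambda/c+2.\tag{A.3}$$

*Learning stops below the critical overlap.* Let the sequence consist of the first $n$ patterns that trigger updates in a run. Equation 2.2 gives $F^\pm\ge\Lambda^\pm$, so inequality A.3 implies $\Lambda(c-\kappa)\le2$. Together with $nm\min\{q^+,q^-\}\le2\Lambda$, this proves (a).

*Two patterns trap the weights above it.* Let $\xi^\pm$ attain the maximum in equation 3.1. Write

$$D^\pm=D(\xi^\pm),\qquad x=\frac{\xi^+}{D^+},\qquad z=\frac{\xi^-}{D^-},\qquad G^*=\frac{x}{x+z},\qquad f=\frac{xz}{x+z}.$$

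Then $\xi^+(1-G^*)=D^+f$ and $\xi^-G^*=D^-f$. In particular, $E(G^*,\xi^\pm)=\kappa D^\pm$ and $D^\pm f_j\le R$.

Start a counter at $T^0=0$. If $T^t\le0$, present $\xi^+$ and add $q^+D^+$ to it. Otherwise present $\xi^-$ and subtract $q^-D^-$. The counter stays in $[-q^-D^-,q^+D^+]$, so

$$Z^t:=\sum_{l<t}q_l\xi^l(y_l-G^*)=T^tf\qquad\text{satisfies}\qquad\|Z^t\|_\infty\le qR.$$

Apply all the weight changes along this sequence, and put $Y^t=G^t-G^*-Z^t$. Then

$$Y^{t+1}=(1-q_t\xi^t)Y^t+q_t\xi^t(-Z^t).$$

Each component is a convex combination. With $\zeta=\sup_t\|Z^t\|_\infty$, induction gives

$$\|G^t-G^*\|_\infty\le\max\{\|G^0-G^*\|_\infty,\zeta\}+\zeta.\tag{A.4}$$

Under the assumptions of (b), the right side is at most $\gamma$. Thus $E(G^t,\xi^t)\ge\kappa D(\xi^t)-R\gamma\ge D(\xi^t)$, and rule 2.1 does perform every one of these changes. If $\kappa=\infty$, a pattern with $D\le0$ satisfies equation 2.2 at every $G$.

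*Symmetric tasks need no mixtures.* For a symmetric task, $D$ is constant on each class. Averaging a maximizing pair over the group produces the class means, which by concavity also maximize. For this pair $G^*$ is invariant under the group, so every pattern of $C^\pm$ has $E(G^*,\xi)=\kappa D^\pm$.

Replace each presentation of $\xi^\pm$ by a sweep through $C^\pm$, and change the counter by $\pm|C^\pm|q^\pm D^\pm$. At the end of each sweep, $\|Z^t\|_\infty\le pqR$. Within a sweep, every component of $Z^t$ is monotone. Hence $\zeta\le pqR\le\gamma/2$, and inequality A.4 applies as before. This completes (b).

*The condition on the rate is sharp.* Take $N=3$, $\xi^+=(R,R,0)$, $\xi^-=(0,R,R)$, $g=1/2$, $\theta_\circ=0$, and $\delta_\circ=R/3-R/(6\kappa)\ge0$. Both tolerances equal $R/(6\kappa)$, and the overlap is $\kappa$.

Start from $G=(1,\,1-1/(2c),\,0)$ and alternate $\xi^+$ and $\xi^-$. The updates move the middle weight back and forth between $1-1/(2c)$ and $1/(2c)$. Each presented pattern has shortfall $R/(6c)$, which reaches its tolerance if $\kappa\ge c$. This proves (c). ∎

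**A.2 Convergence Time for Linearly Separable Patterns.**

**Theorem 2.** *Assume condition 3.3 and $0<g<1$. Choose $0<\varrho<4\bar g\epsilon/R$, set $\theta_\circ=\varrho\theta$ and $\delta_\circ=\varrho\delta$, and let*

$$\Delta=\varrho\epsilon-\frac{\varrho^2R}{4\bar g},\qquad q^+=q^-=q<\frac{2\Delta}{R^2}.$$

*The following hold for every initial state and every sequence from $K^\pm$.*

*(a) There are at most $3/(q(2\Delta-qR^2))$ updates.*

*(b) For $\varrho=2\bar g\epsilon/R$ and $q=\bar g\epsilon^2/R^3$, there are at most $2R^4/(\bar g^2\epsilon^4)$ updates.*

*(c) With the parameters of (b), if all patterns lie in $[r,R]^N$ with $r>0$, the number of updates is also bounded by expression 3.4.*

Senn and Fusi (2005a) assume $\varrho\le\bar g\epsilon/(2R)$ and $q\le\varrho\epsilon\bar g/(2R^2)$. Throughout that range $2\Delta-qR^2\ge\frac32\varrho\epsilon$, so part (a) replaces their bound $6/(q\varrho\epsilon\bar g)$ by $2/(q\varrho\epsilon)$.

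**Proof.** Condition 3.3 extends to $K^\pm$. It implies $2\epsilon\le\langle S(\xi^+-\xi^-)\rangle\le R$, and therefore $\varrho<2\bar g$.

*Progress per update.* For synapse $j$, take $\alpha=g$ and $W_j=g+\varrho S_j/2$. Then $\omega=|y-g|\ge\bar g$ and $v=\omega-\sigma\varrho S/2$. Condition 3.3 and $\langle\xi S^2\rangle\le R$ give

$$\langle\xi v^2\rangle=\omega^2\langle\xi\rangle-\omega\varrho\sigma\langle S\xi\rangle+\tfrac14\varrho^2\langle\xi S^2\rangle\le\omega\,(D(\xi)-\Delta).\tag{A.5}$$

At an update we have $D\le E\le R$, so

$$\omega E-\frac{\langle\xi v^2\rangle}{c}\ge\frac{\omega}{c}\big(\Delta-(1-c)E\big)\ge\bar g\,(\Delta-qR^2/2).\tag{A.6}$$

*Counting the updates.* Average inequality A.2 over the synapses and insert inequality A.6. After $n$ updates,

$$nq\bar g\,(\Delta-qR^2/2)\le\varrho^2/2+\bar g(1-\bar g).$$

The right side is at most $\bar g(1+\bar g)\le3\bar g/2$, which proves (a). With the parameters of (b), we have $\varrho\le\bar g$ and $\Delta=qR^2=\bar g\epsilon^2/R$. The right side is then at most $\bar g$, so $n\le2/(q\Delta)$. This proves (b).

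*Baseline activity erases the initial state.* Write $\|u\|=\langle u^2\rangle^{1/2}$, $U=g+\varrho S$, and $\Phi^t=\frac12\|G^t-U\|^2$, where $t$ counts updates. Inequalities A.1 and A.6 give

$$\Phi^{t+1}\le\Phi^t-q\bar g\Delta/2-qr\,\|ce_t-v_t\|^2.\tag{A.7}$$

We have $ce_t-v_t=\sigma_t(W-G^t)-(1-c)e_t$, with $1-c\le\varrho/8$ and $\|W-U\|=\varrho/2$. Hence $\|G^t-U\|\le\|ce_t-v_t\|+5\varrho/8$, which implies $\Phi^t\le\|ce_t-v_t\|^2+\varrho^2/2$. Inserting this into inequality A.7 yields

$$\Phi^{t+1}-\varrho^2/2\le(1-qr)(\Phi^t-\varrho^2/2).$$

Initially $\Phi^0\le\frac12(1-\bar g+\varrho)^2\le\frac12$. Thus $\Phi\le\varrho^2$ after $\lceil2\ln(1/\varrho)/(qr)\rceil$ updates. By inequality A.7, at most $2\varrho^2/(q\bar g\Delta)=8R^2/(\bar g\epsilon^2)$ further updates can follow. Adding the two counts proves (c). ∎

The hypotheses of theorem 2 imply $\kappa<1$. Indeed, inequality A.5 gives $m\ge\Delta>0$. Also, for normalized patterns $x=\xi^+/D(\xi^+)$ and $z=\xi^-/D(\xi^-)$, it gives $H(x,z)\le\langle x(1-W)^2+zW^2\rangle<(1-g)+g=1$.

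**A.3 Matching Lower Bounds.**

**Theorem 3.** *Let $0<g<1$, let $N\ge61$ be odd, and put $\epsilon=R/(2\sqrt N)$. There is a task with eight patterns, satisfying condition 3.3 with $\delta=0$, for which the following hold for all $\theta_\circ$, all $\delta_\circ\ge0$, and all $q^+=q^-=q\le1/R$.*

*(a) If $\theta_\circ=\varrho\theta$ with $\varrho\ge4\bar g\epsilon/R$, no weight vector solves the task.*

*(b) Some run has at least $R/(66q\bar g\epsilon^2)$ updates.*

*(c) If $q\ge660\bar g\epsilon^2/R^3$, some run has infinitely many updates.*

*Consequently, for every such choice of parameters, some run has at least $2\cdot10^{-5}R^4/(\bar g^2\epsilon^4)$ updates.*

These runs use only the eight patterns themselves.

**Proof.** By rescaling, assume $R=1$. Exchanging the classes and replacing $(G,g,\theta_\circ,S,\theta)$ by $(1-G,1-g,-\theta_\circ,-S,-\theta)$ preserves the dynamics. We may therefore assume $g=\bar g\le1/2$.

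*The task.* Write $N=2k+1$, so that $k\ge30$ and $1/k\le8.25\epsilon^2$. Split the inputs into a single input and two blocks of size $k$, with indicator vectors $\mathbf b_0,\mathbf b_1,\mathbf b_2$. Set

$$C^+=\{0,\ \mathbf b_1,\ \mathbf b_2,\ \tfrac12\mathbf b_1,\ \tfrac12\mathbf b_2\},\qquad C^-=\{\mathbf b_0+\beta(\mathbf b_1+\mathbf b_2):\ \beta=0,\ 2g/k,\ 1\}.$$

Condition 3.3 holds with $S=-\sqrt N\,\mathbf b_0$ and $\theta=-\epsilon$.

*The threshold is confined.* The zero pattern always triggers an update if $\theta_\circ\ge0$. The pattern $\mathbf b_0$ always does so if $\theta_\circ\le-g/N=-4g\epsilon^2$. The latter fact proves (a).

In either case (b) and (c) hold trivially, so assume $-g<N\theta_\circ<0$. A positive pattern then triggers an update whenever $Nh\le-g$, and a negative one whenever $Nh\ge0$.

*Small rates are slow.* Start with all weights equal to 1, and repeat the negative pattern with $\beta=2g/k$. After $t$ updates, the block weights equal $u=(1-q\beta)^t\ge1-tq\beta$, and

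$$Nh\ge-g+4g(u-g).$$

This is nonnegative as long as $u\ge3/4$. There are therefore at least $1/(4q\beta)=k/(8qg)$ updates, which proves (b).

*Large rates overshoot forever.* The assumption in (c) gives $q\ge80g/k$. Let the weights in the two blocks have common values $u_1,u_2$, initially 1 and 0. Put $L=(k+3)/(k-2)$, and note that $L^2\le1+12/k$ for $k\ge30$. We show that there is always an update preserving

$$\max\{u_1,u_2\}\ge L\min\{u_1,u_2\}.\tag{A.8}$$

Suppose first that both values exceed $g(1-2/k)$. By inequality A.8, the larger exceeds $g(1+3/k)$. The negative pattern with $\beta=1$ then has $Nh\ge-g+k(u_1+u_2-2g)>0$. Its update multiplies both values by $1-q$ and preserves inequality A.8.

Otherwise some $u_i\le g(1-2/k)$, and both $\mathbf b_i$ and $\frac12\mathbf b_i$ have $Nh\le-g$. Their updates would give two positive values of $u_i$ with ratio

$$\frac{u_i+q(1-u_i)}{u_i+q(1-u_i)/2}\ge1+\frac{q}{4g+q}\ge1+\frac{20}{k+20}\ge1+\frac{12}{k}\ge L^2.$$

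Let $u'$ be the weight of the other block. The two values cannot both lie in the open interval $(u'/L,Lu')$, so one of the two updates preserves inequality A.8. This proves (c), and the final claim follows from (b) and (c). ∎

**A.4 The Criterion for Stochastic Binary Synapses.**

**Theorem 4.** *Consider the binary model of section 3.6, with $q\le1/R$ and with the update condition evaluated at $J$, on a task with $p$ patterns.*

*(a) Let $\kappa<1-qR/2$, $d=m(1-\kappa-qR/2)$, and $N\ge128R\ln p/(qd^2)$. For every initial state, every possibly adaptive presentation of patterns from $C^\pm$, and every integer $n\ge8/(qd)$,*

$$\Pr(\text{at least }n\text{ updates})\le\exp\!\left(-\frac{nNqd^2}{128R}\right).$$

*(b) Let $1<\kappa<\infty$ and $q\le\gamma/(4R)$. Take $\gamma$, $G^*$, and the two-pattern sequence from theorem 1(b), and draw the $J_j^0$ independently with means $G_j^*$. With probability at least $1-n\exp(-N\gamma^2/2)$, each of the first $n$ presentations triggers an update.*

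**Proof.** Attach an independent uniform random number to each synapse and each update index, and use it to decide whether that synapse is set to $y$. For a fixed sequence of patterns, define the *forced process* by applying every update with these numbers, regardless of the update condition. If the first $n$ updates of a run are caused by this sequence, the run agrees with its forced process up to that point. In a forced process the synapses are independent, and their means $G^t$ follow the deterministic recursion exactly.

*One fixed sequence is unlikely.* For (a), we may assume $m\le R$, since otherwise no update is possible. Fix a sequence of length $n$, and let $I$ be the set of times belonging to the class that attains $\Lambda$. Then $\Lambda\ge nqm/2$. In the forced process, put

$$X=\sum_{t\in I}qE(J^t,\xi^t).$$

The sequence can be realized only if $X\ge\Lambda$. Inequality A.3 gives $\mathbb EX\le\kappa\Lambda/c+2$. Realization therefore requires

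$$X-\mathbb EX\ge\Lambda(c-\kappa)-2\ge nqd/4.\tag{A.9}$$

Write $s_j^t=q\xi_j^t$, and let $\chi_j^t$ indicate that synapse $j$ is set to $y_t$ at step $t$. Then

$$J_j^{t+1}-G_j^{t+1}=(1-s_j^t)(J_j^t-G_j^t)+M_j^t,\qquad M_j^t=(\chi_j^t-s_j^t)(y_t-J_j^t).$$

The $M_j^t$ are martingale differences with $|M_j^t|\le1$ and conditional variance at most $qR$. Solving the recursion from $G^0=J^0$ gives $N(X-\mathbb EX)=\sum_{j,l}\beta_j^lM_j^l$, with deterministic coefficients satisfying

$$|\beta_j^l|\le\sum_{t>l}s_j^t\prod_{l<i<t}(1-s_j^i)\le1.$$

Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, successive conditioning yields

$$\mathbb E\exp\big(\tau N(X-\mathbb EX)\big)\le\exp(\tau^2nNqR)\qquad(0\le\tau\le1).$$

With $\tau=d/(8R)$, Markov's inequality bounds the probability of event A.9 by $\exp(-nNqd^2/(64R))$.

*All sequences together are unlikely.* There are $p^n$ sequences of length $n$. The assumption on $N$ gives $p^n\le\exp(nNqd^2/(128R))$, and a union bound proves (a).

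*The trap survives the noise.* For (b), inequality A.4 with $G^0=G^*$ gives $\|G^t-G^*\|_\infty\le2qR\le\gamma/2$. In the forced process, $E(J^t,\xi^t)$ is therefore an average of $N$ independent variables in $[0,R]$, with mean at least $D(\xi^t)+R\gamma/2$. By Hoeffding's (1963) inequality, such an average falls $u$ or more below its mean with probability at most $\exp(-2Nu^2/R^2)$. Taking $u=R\gamma/2$ and summing over the first $n$ presentations proves (b). ∎
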